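\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Gradient Bounds for Convex Stochastic Gradient Descent with Constant-Error Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent is run on a convex function, with a gradient estimator whose bias has norm at most $\epsilon$. We ask how large the true gradient can be at a limit point of the iterates. If the condition number is $\kappa$, we show that it is at most $\epsilon\sqrt{2+\frac12\log\kappa}$ in every dimension, and that the expression under the root is optimal up to an additive constant. In dimension $d$ it is also at most $2^{5d+7}\epsilon$, whatever the conditioning. Exponential growth in $d$ is necessary, although $\sqrt d\,\epsilon$ suffices for quadratics. As an application, we bound from both sides the error that can be tolerated when the iterates must end up in a prescribed set. Finally, we show that the monotonicity of the gradient norm along convex gradient flows is robust to small errors, uniformly in the function, if and only if $d\le3$.
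\end{abstract}

\section{Introduction}

This paper is about the iteration in $\R^d$ given by
\begin{equation}\label{sgd}
x_{n+1}=x_n+a(n)\left[-\nabla F(x_n)+e_n+M_{n+1}\right],\quad n\ge0,\ \text{where}
\end{equation}
\begin{itemize}
\item[(i)] $F:\R^d\to\R$ is convex and continuously differentiable.
\item[(ii)] The step sizes $a(n)>0$ are square summable but not summable.
\item[(iii)] $\{M_n\}$ is martingale difference noise.
\item[(iv)] $e_n$ is an error of which we know only that $\|e_n\|\le\epsilon$.
\end{itemize}
Errors of this kind arise, for instance, when gradients are estimated by finite differences of fixed width.

In 2000, \textbf{Borkar and Meyn} \cite{BM} gave a test for the boundedness of stochastic approximation algorithms, based on rescaling the trajectory. In 2005, \textbf{Bena\"im, Hofbauer and Sorin} \cite{BHS} described the limit sets of bounded recursions with set-valued mean fields. Their theory associates with (\ref{sgd}) the differential inclusion (\textit{DI})
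\begin{equation}\label{di}
\dot x(t)\in-\nabla F(x(t))+\overline B_\epsilon(0).
\end{equation}
In 2015, \textbf{Ramaswamy and Bhatnagar} \cite{RB} extended the Borkar--Meyn test to inclusions and applied it to (\ref{sgd}), which they call gradient descent with a \textit{constant-error gradient estimator}; see also \cite{RB2}. Under their assumptions, for each $\delta>0$ there is a threshold $\epsilon(\delta)$ below which the iterates converge to the $\delta$-neighborhood of the minimum set. They do not quantify this threshold.

A fixed error $e_n\equiv e$ only tilts $F$, and the iterates then approach points where $\nabla F=e$. Errors that change with time can do more. This suggests the following question.

\begin{quote}
\textit{If every gradient is correct to within $\epsilon$, is the true gradient at every limit point at most $C\epsilon$? If so, on what must $C$ depend?}
\end{quote}

In 1998, \textbf{Solodov and Zavriev} \cite{SZ} related gradient methods with persistent errors to sets of approximately stationary points. The usual descent argument gives $\liminf\|\nabla F(x_n)\|\le\epsilon$, but our question concerns the upper limit. If $F$ has condition number $\kappa$, passing through function values bounds the upper limit by $\sqrt\kappa\,\epsilon$ (see Remark~\ref{classical}). In 2017, \textbf{Tadi\'c and Doucet} \cite{TD} bounded it by $C\sqrt\epsilon$ for analytic $F$, and by smaller powers of $\epsilon$ under finite smoothness. In 2024, \textbf{Bolte, Le, Moulines and Pauwels} \cite{BLMP} obtained bounds $C\epsilon^\rho$ on the distance to the critical set of a semialgebraic function. The last two works allow nonconvex $F$, and their constants depend on $F$. We have not found the question of the best constant in the literature.

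The aim of this paper is to answer the question for convex $F$. In Section~\ref{upper} we prove that, almost surely,
\[
\limsup_{n\to\infty}\|\nabla F(x_n)\|\le\epsilon\,\min\left\{\sqrt{2+\tfrac12\log\kappa},\ 2^{5d+7}\right\}
\]
(Theorems~\ref{thk} and~\ref{thd}). For $\kappa=10^6$, the first bound replaces $1000\,\epsilon$ by $3\epsilon$. The second needs neither strong convexity nor a Lipschitz gradient. In Section~\ref{lower} we show that the coefficient $\frac12$ is exact and that the growth in $d$ is indeed exponential (Theorems~\ref{thhalf} and~\ref{thexp}). Section~\ref{appl} returns to the error threshold. It also shows that arbitrarily small errors can increase the gradient norm by a fixed factor precisely when $d\ge4$ (Theorem~\ref{ththree}). Section~\ref{disc} explains why convexity is needed.

Similar phenomena are known for other quantities. \textbf{Manselli and Pucci} \cite{MP} bounded the length of exact descent curves, relative to their diameter, in terms of $d$ alone. For quadratics, \textbf{Gupta, Balakrishnan and Ramdas} \cite{GBR} found the order $\min\{\sqrt d,\sqrt{\log\kappa}\}$ for the relative length. \textbf{Beretta, Cesari, Colomboni and Paudice} \cite{BCCP} bound the last function value of the subgradient method by counting vectors with pairwise nonpositive inner products, and a related count appears in our Proposition~\ref{propd}. That no constant serves for all $d$ and $\kappa$ is to be expected from the theorem of \textbf{Baillon} \cite{Baillon} on the failure of maximal regularity in the supremum norm.

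\section{Preliminaries and Assumptions}

\subsection{Definitions and Notations}

Norms are Euclidean and logarithms are natural. Except in Section~\ref{disc}, $F$ is convex and continuously differentiable. We say that $F$ has \textit{condition number at most $\kappa$} if it is $\mu$-strongly convex and $\nabla F$ is $L$-Lipschitz, with $L/\mu\le\kappa$. In that case (see \cite[Section 2.1]{Nesterov})
\begin{gather}
\ip{\nabla F(x)-\nabla F(y)}{x-y}\ge\tfrac1L\|\nabla F(x)-\nabla F(y)\|^2,\label{coco}\\
2\mu\,(F(x)-\min F)\le\|\nabla F(x)\|^2\le2L\,(F(x)-\min F).\label{pl}
\end{gather}

An \textit{$\epsilon$-solution} is a locally absolutely continuous curve $x(\cdot)$ whose \textit{input} $\dot x+\nabla F(x)$ has norm at most $\epsilon$ almost everywhere. These are the solutions of (\ref{di}), and they are locally Lipschitz. Define
\[
\mathcal A_\epsilon(F):=\{x(0)\mid x(\cdot)\text{ is a bounded $\epsilon$-solution on }(-\infty,0]\}.
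\]
Constant curves show that $\mathcal A_\epsilon(F)$ contains every point where $\|\nabla F\|\le\epsilon$. Let $\Gamma(d,\kappa)$ be the supremum of $\|\nabla F(y)\|/\epsilon$ over all $\epsilon>0$, all $F$ on $\R^d$ with condition number at most $\kappa$, and all $y\in\mathcal A_\epsilon(F)$. Thus $\Gamma(d,\kappa)\ge1$.

For a compact convex set $Q$, let $P_Q$ be the nearest-point projection onto $Q$. For $\mu>0$ put
\[
F_{Q,\mu}(x):=\max_{y\in Q}\left(\ip xy-\tfrac12\|y\|^2\right)+\tfrac\mu2\|x\|^2,
\quad\text{so that}\quad \nabla F_{Q,\mu}(x)=P_Q(x)+\mu x.
\]
The first term is convex and $P_Q$ is $1$-Lipschitz. Hence $F_{Q,\mu}$ has condition number at most $1+1/\mu$.

We use two known results. The second is needed only for Theorem~\ref{ththree}.
\begin{itemize}
\item[\textbf{(R1)}] \textit{There are an integer $A\ge2$ and a map $\gamma:[0,1]\to\R^3$ with $\gamma(0)=0$ such that}
\[
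2|s-t|\le\|\gamma(s)-\gamma(t)\|^2\le A|s-t|\qquad\textit{for all }s,t\in[0,1].
\]
Indeed, \textbf{Assouad} \cite[Section 4]{Assouad} showed that $[0,1]$ with the metric $|s-t|^p$, $0<p<1$, has a bi-Lipschitz embedding in $\R^n$ whenever $n>1/p$. Take $p=\frac12$ and $n=3$, then translate and dilate.

\item[\textbf{(R2)}] \textit{If $E\subset\R^2$ is bounded and $\phi:E\to\R$ satisfies $|\phi(x)-\phi(y)|\le C\|x-y\|^2$ on $E$, then $\phi(E)$ has Lebesgue measure zero.}

To see this, extend $\phi$ to $\overline E$ by continuity. By Whitney's extension theorem \cite[Chapter VI, Theorem 4]{Stein}, it extends to a function on $\R^2$ whose gradient is Lipschitz and vanishes on $\overline E$. \textbf{Bates} \cite{Bates} proved that the critical values of a function on $\R^2$ with Lipschitz gradient form a null set.
\end{itemize}

\subsection{The assumptions}

Fix $\epsilon>0$, a constant $K$ and a filtration $\{\mathcal F_n\}$. We impose the following on (\ref{sgd}).
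\begin{itemize}
\item[\textbf{(A1)}] $F$ is convex and continuously differentiable, $\|\nabla F(x)\|\le K(1+\|x\|)$, and $\liminf_{\|x\|\to\infty}F(x)/\|x\|>\epsilon$.
\item[\textbf{(A2)}] The $a(n)>0$ are deterministic, $\sum a(n)=\infty$ and $\sum a(n)^2<\infty$.
\item[\textbf{(A3)}] $x_0$ is square integrable and $\mathcal F_0$-measurable. $\{M_n\}$ is a square integrable martingale difference sequence with $E[\|M_{n+1}\|^2\mid\mathcal F_n]\le K(1+\|x_n\|^2)$.
\item[\textbf{(A4)}] $e_n$ is $\mathcal F_n$-measurable and $\|e_n\|\le\epsilon$.
\end{itemize}
A function with finite condition number satisfies $(A1)$ for every $\epsilon$, with a suitable $K$. The next proposition reduces our question to one about the \textit{DI}. Its proof is the usual ODE method, as in \cite{BHS}.

\begin{proposition}\label{ode}
\begin{itemize}
\item[(i)] Under $(A1)$--$(A4)$, almost surely $\{x_n\}$ is bounded and all its limit points lie in $\mathcal A_\epsilon(F)$.
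\item[(ii)] Let $F$ have finite condition number, let $y\in\mathcal A_\epsilon(F)$, and let $(A2)$ hold. There is a deterministic sequence with $\|e_n\|\le\epsilon$ such that, whenever $(A3)$ holds, $y$ is almost surely a limit point of $\{x_n\}$.
\end{itemize}
\end{proposition}

\begin{proof}
By $(A1)$ there is $R$ such that $\ip{x}{\nabla F(x)}\ge F(x)-F(0)\ge\epsilon\|x\|$ for $\|x\|\ge R$. Let $V(x)=1+\operatorname{dist}(x,\overline B_R(0))^2$. Its gradient is $2$-Lipschitz, vanishes on $\overline B_R(0)$, and is a positive multiple of $x$ elsewhere. Hence $\ip{\nabla V(x_n)}{e_n-\nabla F(x_n)}\le0$, and for some constant $C$,
\[
E[V(x_{n+1})\mid\mathcal F_n]\le(1+Ca(n)^2)V(x_n).
\]
So $V(x_n)/\prod_{k<n}(1+Ca(k)^2)$ is a positive supermartingale, and $\{x_n\}$ is almost surely bounded. The martingale $\zeta_n=\sum_{k<n}a(k)M_{k+1}$ then has summable conditional variances, so it converges almost surely. Fix a sample path with both properties.

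Put $t(n)=\sum_{k<n}a(k)$. Let $\overline x$ and $\overline\zeta$ interpolate $x_n$ and $\zeta_n$ linearly at the times $t(n)$. For $t\in[t(n),t(n+1))$ put $[t]=t(n)$ and $\overline e(t)=e_n$. Then
\[
\overline x(t)=x_0+\int_0^t\big(\overline e(\tau)-\nabla F(\overline x([\tau]))\big)\,d\tau+\overline\zeta(t).
\]
The integrand is bounded, $\overline\zeta(t)$ converges, and $\overline x([t])-\overline x(t)\to0$. Let $T_k\to\infty$. By the Arzel\`a--Ascoli theorem, a subsequence of $\overline x(T_k+\cdot)$ converges locally uniformly on $(-\infty,0]$ to a bounded curve $x(\cdot)$. Along this subsequence, for $s<t\le0$,
\begin{equation}\label{limit}
x(t)-x(s)+\int_s^t\nabla F(x(\tau))\,d\tau=\lim_k\int_s^t\overline e(T_k+\tau)\,d\tau .
\end{equation}
The right side has norm at most $\epsilon(t-s)$, so $x(\cdot)$ is an $\epsilon$-solution. Choosing the $T_k$ among the $t(n)$ proves (i).

For (ii), let $y(\cdot)$ be a bounded $\epsilon$-solution on $(-\infty,0]$ with input $u$ and $y(0)=y$. Put $T_k=k(k+1)/2$, and $\tilde u(t)=u(t-T_k)$ on $(T_{k-1},T_k]$. Let $e_n$ be the mean of $\tilde u$ over $[t(n),t(n+1)]$. Since $a(n)\to0$, the right side of (\ref{limit}) equals $\int_s^tu$. Thus $x(\cdot)$ and $y(\cdot)$ have the same input. Strong convexity gives $\|x(0)-y\|\le e^{-\mu T}\|x(-T)-y(-T)\|$ for every $T>0$. Hence $x(0)=y$, and $y$ is a limit point.
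\end{proof}

\textit{Consequently, for any step sizes satisfying $(A2)$, $\Gamma(d,\kappa)$ is the least constant $C$ for which $\limsup\|\nabla F(x_n)\|\le C\epsilon$ can be guaranteed in dimension $d$ and condition number $\kappa$.}

\section{Upper bounds on the gradient at limit points}\label{upper}

Here is an outline of the argument. We follow a solution backwards from its end point and, after time $t$, shrink the picture by the factor $t$. We attach an energy $W(t)$ to the rescaled picture. It is nearly the squared norm of the final gradient when $t$ is small, and it is small when $t$ is large. We show that it can lose at most $\epsilon^2/2$ per unit of $\log t$. Only the times between $2/L$ and $2/\mu$ matter, and this gives the bound in terms of $\kappa$.

To pass a given level, the energy also needs the trajectory to be nearly radial. Convexity then forces the gradients at very different levels to make angles that are almost right or obtuse. There is room in $\R^d$ for only $O(d)$ such directions, and this gives the bound in terms of $d$.

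Fix an $\epsilon$-solution $x(\cdot)$ on $[-T,0]$. For $0\le t\le T$ define
\[
z(t)=x(-t)-x(0),\qquad f(t)=F(x(-t))-F(x(0)),\qquad g(t)=\nabla F(x(-t)).
\]
Almost everywhere, $\dot z=g-u$ with $\|u\|\le\epsilon$, and $\dot f=\ip g{\dot z}$. For $t>0$ define
\[
v=\frac zt,\qquad r=\|g-v\|,\qquad b=\ip gv-\frac ft,\qquad W=\frac{2f}t-\|v\|^2 .
\]
These functions are continuous on $(0,T]$, and $W$ is locally Lipschitz there. Convexity gives $b\ge0$. Expanding $r^2$ gives
\begin{equation}\label{Wid}
W=\|g\|^2-r^2-2b\le\|g\|^2 .
\end{equation}

\subsection{The energy of the rescaled trajectory}

\begin{lemma}\label{energy}
For every $t\in(0,T]$,
\begin{equation}\label{Wsmall}
W(t)\ge\frac1t\int_0^t\|g(s)\|^2\,ds-\epsilon^2 .
\end{equation}
For almost every $t$,
\begin{equation}\label{Wdot}
t\dot W\ge2\,(r^2-\epsilon r+b)\ge-\epsilon^2/2 .
\end{equation}
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, $\|z(t)\|^2\le t\int_0^t\|\dot z\|^2$. Hence
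\[
tW(t)\ge\int_0^t\big(2\ip g{\dot z}-\|\dot z\|^2\big)=\int_0^t\big(\|g\|^2-\|u\|^2\big),
\]
which proves (\ref{Wsmall}). Next, $t\dot v=g-u-v$ and $f/t=\ip gv-b$. Therefore
\begin{align*}
t\dot W&=2\ip g{g-u}-2\ip gv+2b-2\ip v{g-u-v}\\
&=2\|g-v\|^2-2\ip{g-v}u+2b .
\end{align*}
This gives the first inequality in (\ref{Wdot}). The second follows from $b\ge0$ and $r^2-\epsilon r\ge-\epsilon^2/4$.
\end{proof}

The next lemma describes the gradient at the first time that the energy falls to a given level.

\begin{lemma}\label{ladder}
To every $c$ with $W(T)<c<\|g(0)\|^2-\epsilon^2$ one can assign a vector $p_c\in\R^d$ so that
\begin{gather}
c\le\|p_c\|^2\le c+\epsilon^2,\label{lad1}\\
\ip{p_c}{p_{c'}}\le\|p_c\|^2+\epsilon\|p_{c'}-p_c\|+\epsilon^2/4\qquad\text{whenever }c<c'.\label{lad2}
\end{gather}
\end{lemma}

\begin{proof}
By (\ref{Wsmall}), $W>c$ near $0$. So there is a first time $t_c\in(0,T)$ at which $W=c$. Put $p_c=g(t_c)$. We claim that
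\[
r^2-\epsilon r+b\le0\qquad\text{at }t_c .
\]
Otherwise, by continuity and (\ref{Wdot}), $W$ would be strictly increasing near $t_c$. This is impossible because $W>c$ on $(0,t_c)$. It follows that at $t_c$ we have
\[
r\le\epsilon,\qquad b\le\epsilon^2/4,\qquad 0\le r^2+2b\le2\epsilon r-r^2\le\epsilon^2 .
\]
Together with (\ref{Wid}), this proves (\ref{lad1}).

Let $c<c'$, and write $s=t_{c'}$ and $t=t_c$. Then $s<t$. Using convexity twice,
\[
t\ip{g(t)}{v(t)}\ge f(t)\ge f(s)+\ip{g(s)}{z(t)-z(s)}=t\ip{g(s)}{v(t)}-s\,b(s).
\]
Hence $\ip{p_{c'}-p_c}{v(t)}\le\epsilon^2/4$. Since $\|v(t)-p_c\|=r(t)\le\epsilon$, we obtain (\ref{lad2}).
\end{proof}

\subsection{A bound that does not depend on the dimension}

\begin{theorem}\label{thk}
Let $F$ have condition number at most $\kappa$. Then $\|\nabla F\|^2\le(2+\frac12\log\kappa)\,\epsilon^2$ on $\mathcal A_\epsilon(F)$. In particular, under $(A2)$--$(A4)$,
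\[
\limsup_{n\to\infty}\|\nabla F(x_n)\|\le\epsilon\sqrt{2+\tfrac12\log\kappa}\qquad\text{a.s.}
\]
\end{theorem}

\begin{proof}
Let $x(\cdot)$ be a bounded $\epsilon$-solution on $(-\infty,0]$. Along it, by (\ref{pl}),
\[
\frac d{dt}(F-\min F)\le-\tfrac12\|\nabla F\|^2+\tfrac12\epsilon^2\le-\mu(F-\min F)+\tfrac12\epsilon^2 .
\]
Integrating from the distant past and using boundedness, we get
\begin{equation}\label{value}
F(x(t))-\min F\le\frac{\epsilon^2}{2\mu}\qquad\text{for all }t\le0 .
\end{equation}
Hence $W(2/\mu)\le\mu f(2/\mu)\le\epsilon^2/2$.

The function $g$ is Lipschitz, and (\ref{coco}) gives $\ip{\dot g}{\dot z}\ge\|\dot g\|^2/L$ almost everywhere. So
\[
\frac d{dt}\|g\|^2=2\ip{\dot g}{\dot z+u}\ge\frac2L\|\dot g\|^2-2\epsilon\|\dot g\|\ge-\frac{L\epsilon^2}2 .
\]
Thus $\|g(s)\|^2\ge\|g(0)\|^2-L\epsilon^2s/2$, and (\ref{Wsmall}) yields $W(2/L)\ge\|g(0)\|^2-\frac32\epsilon^2$. Integrating (\ref{Wdot}) from $2/L$ to $2/\mu$ now gives
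\[
\|g(0)\|^2-\tfrac32\epsilon^2\le W(2/L)\le W(2/\mu)+\tfrac12\epsilon^2\log\kappa\le\tfrac12\epsilon^2(1+\log\kappa).
\]
This is the first assertion. The second follows from Proposition~\ref{ode}.
\end{proof}

\begin{remark}\label{classical}
Inserting (\ref{value}) directly into the second inequality of (\ref{pl}) gives the bound $\sqrt\kappa\,\epsilon$ mentioned in the introduction.
\end{remark}

\subsection{A bound that does not depend on the function}

The count in the next proof is the degree two case of the linear programming method of \textbf{Delsarte, Goethals and Seidel} \cite{DGS}.

\begin{proposition}\label{propd}
If $\rho\ge\epsilon$ and $W(T)\le\rho^2$, then $\|g(0)\|\le2^{5d+7}\rho$.
\end{proposition}

\begin{proof}
Suppose not. Since $x(\cdot)$ is also a $\rho$-solution, Lemma~\ref{ladder} applies with $\rho$ in place of $\epsilon$ to the $N=5d$ levels $c=4^k\rho^2$, $7\le k\le5d+6$. Let $y_k=p_c/\rho$ be the corresponding vectors and let $\theta_k=y_k/\|y_k\|$. By (\ref{lad1}), $2^k\le\|y_k\|\le2^k+\frac12$. For $j<k$, (\ref{lad2}) gives
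\[
\ip{y_j}{y_k}\le\|y_j\|^2+\|y_j\|+\|y_k\|+\tfrac14 .
\]
Dividing by $\|y_j\|\|y_k\|$,
\[
\ip{\theta_j}{\theta_k}\le(2^j+2)2^{-k}+2^{-j}\le2^{j-k}+2^{1-j}<1 .
\]
The polynomial $\psi(s)=s+s^2$ is nonpositive on $[-1,0]$. On $[0,1]$ it is nonnegative and increasing, with slope at most $3$. So for $j<k$,
\[
\psi(\ip{\theta_j}{\theta_k})\le2^{j-k}+4^{j-k}+6\cdot2^{-j}.
\]
Summing the geometric series and using $j\ge7$,
\[
\sum_{j,k}\psi(\ip{\theta_j}{\theta_k})\le2N+2N\left(1+\tfrac13+\tfrac3{32}\right)<5N .
\]
On the other hand, $S=\sum_k\theta_k\theta_k^{\top}$ is a symmetric $d\times d$ matrix of trace $N$. Hence
\[
\sum_{j,k}\psi(\ip{\theta_j}{\theta_k})=\Big\|\sum_k\theta_k\Big\|^2+\operatorname{tr}(S^2)\ge\frac{N^2}d=5N,
\]
a contradiction.
\end{proof}

\begin{theorem}\label{thd}
For every convex, continuously differentiable $F$ on $\R^d$, we have $\|\nabla F\|\le2^{5d+7}\epsilon$ on $\mathcal A_\epsilon(F)$. In particular, under $(A1)$--$(A4)$,
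\[
\limsup_{n\to\infty}\|\nabla F(x_n)\|\le2^{5d+7}\epsilon\qquad\text{a.s.}
\]
\end{theorem}

\begin{proof}
For a bounded $\epsilon$-solution on $(-\infty,0]$ we have $W(T)\le2f(T)/T\le\epsilon^2$ when $T$ is large. Apply Proposition~\ref{propd} with $\rho=\epsilon$, and then Proposition~\ref{ode}.
\end{proof}

\begin{remark}\label{quad}
Let $F$ be a positive definite quadratic, as in \cite[Section 5.2]{RB}. Use an orthonormal eigenbasis of its Hessian, with eigenvalues $\lambda_i$. A bounded solution with input $u$ satisfies $\partial_iF(x(0))=\int_{-\infty}^0\lambda_ie^{\lambda_it}u_i(t)\,dt$, which is at most $\epsilon$ in absolute value. So $\|\nabla F\|\le\sqrt d\,\epsilon$ on $\mathcal A_\epsilon(F)$. Theorem~\ref{thexp} will show that general convex functions behave very differently.
\end{remark}

\section{Sharpness of the two bounds}\label{lower}

Both constructions use functions of the form $F_{Q,\mu}$, and both describe a curve $\xi(t)$ in reversed time. Run backwards, $\xi$ is an $\epsilon$-solution exactly when $\|\nabla F(\xi)-\dot\xi\|\le\epsilon$ almost everywhere. By Proposition~\ref{ode}(ii), the resulting lower bounds hold for the recursion (\ref{sgd}) itself, with or without noise.

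\subsection{The coefficient of $\log\kappa$ is exact}

The curve below is chosen so that (\ref{Wdot}) is nearly an equality.

\begin{theorem}\label{thhalf}
For every $\kappa\ge1$,
\[
\tfrac12\log\kappa-1\le\sup_d\Gamma(d,\kappa)^2\le\tfrac12\log\kappa+2 .
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thk}. For the lower bound we may assume $\kappa>1$. Put $\mu=1/(\kappa-1)$, choose $4=s_1<\dots<s_{d+1}$, and let
\[
\omega_i=\frac{s_i^{-2}-s_{i+1}^{-2}}{(2/s_i+\mu)^2},\qquad Q=\prod_{i=1}^d\,[0,\sqrt{\omega_i}\,],\qquad F=F_{Q,\mu}.
\]
Then $F$ has condition number at most $\kappa$. For $t\ge2$ let $\xi(t)$ have coordinates $\sqrt{\omega_i}\,\eta_i(t)$, where $\eta_i(t)=t\max\{1-t/s_i,0\}$.

The $i$th coordinate of $\nabla F(\xi)-\dot\xi$ is $\sqrt{\omega_i}\,u_i$, where $u_i=0$ for $t>s_i$, and
\[
u_i=\min\{\eta_i,1\}-1+\frac{2t}{s_i}+\mu\eta_i\qquad\text{for }2<t<s_i .
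\]
Since $\eta_i\le t$, we have $u_i\le t(2/s_i+\mu)$. Also $u_i\ge0$: if $t\le s_i/2$ then $\eta_i\ge t/2\ge1$, and otherwise $2t/s_i>1$. Hence, for almost every $t$,
\[
\|\nabla F(\xi)-\dot\xi\|^2\le t^2\sum_{i\le d:\ s_i>t}\left(s_i^{-2}-s_{i+1}^{-2}\right)\le1 .
\]
As $\xi$ vanishes for large $t$, we conclude that $\xi(2)\in\mathcal A_1(F)$.

Every $\eta_i(2)$ is at least $1$, so $\|\nabla F(\xi(2))\|^2\ge\sum_i\omega_i$. By refining and lengthening the partition $\{s_i\}$, we can bring this sum arbitrarily close to
\[
\int_4^\infty\frac{2\,ds}{s(2+\mu s)^2}=\frac12\log\frac{\kappa+1}2-\frac{\kappa-1}{2(\kappa+1)}>\frac12\log\kappa-1 .\qedhere
\]
\end{proof}

\subsection{The growth in the dimension is exponential}

We look for a long chain of points $q_k$ in a convex set $Q$, with slowly increasing norms, such that each $q_k$ is an outer normal to $Q$ at $q_k$. If the small term $\mu x$ is ignored, the gradient flow of $F_{Q,\mu}$ runs down the ray $\{tq_k:t\ge1\}$ at speed $\|q_k\|$. A bounded input suffices to move from each ray to the next. The chain is modelled on the example of \textbf{Whitney} \cite{Whitney} of a function that increases along an arc of critical points. Every three new coordinates will allow the norm to grow by a fixed factor.

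With $A$ as in $(R1)$, fix the absolute constants
\[
D=1+2\sqrt A,\qquad\epsilon_0=6D+1,\qquad\lambda=1+\frac1{4A}.
\]
Given integers $\ell\ge1$ and $N_0\ge2A$, define $N_i=N_{i-1}+\lfloor N_{i-1}/(2A)\rfloor$. Since $\lfloor y\rfloor\ge y/2$ for $y\ge1$, we have $N_\ell\ge\lambda^\ell N_0$. Let $d\ge3\ell+1$, and let $E_i\subseteq\R^d$ be the span of the first $3i+1$ coordinate vectors.

\begin{lemma}\label{chain}
There are points $q_k\in\R^d$, $N_0\le k\le N_\ell$, with the following properties, where $Q_i$ is the convex hull of $0$ and $\{q_k\mid k\le N_i\}$.
\begin{itemize}
\item[(i)] $\|q_k\|^2=k$, and $\|q_{k+1}-q_k\|\le D$ for $k<N_\ell$.
\item[(ii)] $\|q_j-q_k\|^2\ge2|j-k|$ whenever $N_{i-1}\le j,k\le N_i$ for some $i$.
\item[(iii)] $Q_i\subset E_i$, and the orthogonal projection onto $E_i$ maps $Q_\ell$ into $Q_i$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $q_{N_0}\in E_0$ of norm $\sqrt{N_0}$. Suppose that the points up to index $m=N_{i-1}$ have been chosen in $E_{i-1}$. Let $J=\lfloor m/(2A)\rfloor$, and identify $\R^3$ with the orthogonal complement of $E_{i-1}$ in $E_i$. Put $w_j=\sqrt J\,\gamma(j/J)$ for $0\le j\le J$. By $(R1)$,
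\[
w_0=0,\qquad2|j-k|\le\|w_j-w_k\|^2\le A|j-k|,\qquad 2j\le\|w_j\|^2\le m/2 .
\]
Define
\[
q_{m+j}=\alpha_jq_m+w_j,\qquad\text{where }\alpha_j=\sqrt{1+\frac{j-\|w_j\|^2}m}\ \in\ \Big[\frac1{\sqrt2},\,1\Big].
\]
This is consistent at $j=0$. By orthogonality, $\|q_{m+j}\|^2=m+j$ and (ii) holds. Further,
\[
m\,|\alpha_{j+1}^2-\alpha_j^2|\le1+\|w_{j+1}-w_j\|\big(\|w_{j+1}\|+\|w_j\|\big)\le1+\sqrt{2Am}.
\]
Since $\alpha_{j+1}+\alpha_j\ge\sqrt2$, we get $\sqrt m\,|\alpha_{j+1}-\alpha_j|\le1+\sqrt A$. Adding $\|w_{j+1}-w_j\|\le\sqrt A$ proves (i).

The projection of $q_{m+j}$ onto $E_{i-1}$ is $\alpha_jq_m$, which lies between $0$ and $q_m$. So this projection maps $Q_i$ into $Q_{i-1}$. Composing such projections gives (iii).
\end{proof}

\begin{lemma}\label{proj}
Let $Q=Q_\ell$ and $1\le i\le\ell$. If $N_{i-1}\le k\le N_i$, $v\in E_i$ and $t\ge1$, then
\[
\|P_Q(tv)-q_k\|\le4\|v-q_k\|.
\]
In particular, $P_Q(tq_k)=q_k$.
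\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{ball}
\ip{q_k}{q_k-y}\ge\tfrac14\|q_k-y\|^2\qquad\text{for all }y\in Q_i .
\end{equation}
The points $y$ satisfying this inequality form a ball, so it suffices to check $y=0$ and $y=q_j$ with $j\le N_i$. We have
\[
2\ip{q_k}{q_k-y}=\|q_k-y\|^2+\|q_k\|^2-\|y\|^2 ,
\]
which settles the case $\|y\|\le\|q_k\|$. Otherwise $y=q_j$ with $k<j\le N_i$, and Lemma~\ref{chain} gives $\|y\|^2-\|q_k\|^2=j-k\le\frac12\|q_k-y\|^2$. This proves (\ref{ball}).

Now let $y=P_Q(tv)$. Its orthogonal projection onto $E_i$ lies in $Q_i\subseteq Q$ and is at least as close to $tv$ as $y$ is. By uniqueness of the nearest point, $y\in Q_i$. The variational inequality for $P_Q$ and (\ref{ball}) give
\begin{align*}
0\ge\ip{tv-y}{q_k-y}&=t\ip{v-q_k}{q_k-y}+(t-1)\ip{q_k}{q_k-y}+\|q_k-y\|^2\\
&\ge-t\|v-q_k\|\,\|q_k-y\|+\tfrac t4\|q_k-y\|^2 ,
\end{align*}
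and the lemma follows.
\end{proof}

\begin{proposition}\label{amplify}
Let $\ell\ge1$, $d\ge3\ell+1$ and $N_0,N$ be integers with $2A\le N_0<N\le\lambda^\ell N_0$. There are a function $F$ on $\R^d$ with condition number at most $1+e^N$, and an $\epsilon_0$-solution on some interval $[-T,0]$, such that
\[
\|\nabla F(x(-T))\|\le\sqrt{N_0}+1\qquad\text{and}\qquad\|\nabla F(x(0))\|\ge\sqrt N .
\]
\end{proposition}

\begin{proof}
Note that $N\le N_\ell$. Take $F=F_{Q,\mu}$ with $Q=Q_\ell$ and $\mu=e^{-N}$. Let $q(\sigma)$, $N_0\le\sigma\le N$, be the piecewise linear curve with $q(k)=q_k$. Then $\|q'\|\le D$, and $\|q(\sigma)\|^2\le\sigma$ by convexity. Any two consecutive indices lie in a common block $[N_{i-1},N_i]$. Hence Lemma~\ref{proj} gives
\[
\|P_Q(tq(\sigma))-q(\sigma)\|\le5D\qquad\text{for all }t\ge1 .
\]
For $1\le t\le e^{N-N_0}$ define
\[
\xi(t)=t\,q(\sigma),\qquad\text{where }\sigma=N-\log t .
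\]
Then $\dot\xi=q(\sigma)-q'(\sigma)$ and $\mu\|\xi\|\le e^{-\sigma}\sqrt\sigma\le1$. So, almost everywhere,
\[
\|\nabla F(\xi)-\dot\xi\|=\|P_Q(tq(\sigma))-q(\sigma)+q'(\sigma)+\mu\xi\|\le6D+1=\epsilon_0 .
\]
By Lemma~\ref{proj}, $\nabla F(\xi)$ equals $q_{N_0}+\mu\xi$ at $t=e^{N-N_0}$, and it equals $(1+\mu)q_N$ at $t=1$. Thus $x(t)=\xi(1-t)$ is the required solution.
\end{proof}

\begin{theorem}\label{thexp}
For all $d\ge1$ and $\kappa\ge1$,
\[
\frac1{2\epsilon_0^2}\min\left\{\log\kappa,\ \lambda^{\lfloor(d-1)/3\rfloor}\right\}\ \le\ \Gamma(d,\kappa)^2\ \le\ \min\left\{2+\tfrac12\log\kappa,\ 4^{5d+7}\right\}.
\]
In particular, $\sup_\kappa\Gamma(d,\kappa)=e^{\Theta(d)}$ as $d\to\infty$.
\end{theorem}

\begin{proof}
The upper bound comes from Theorems~\ref{thk} and~\ref{thd}. Let $\ell=\lfloor(d-1)/3\rfloor$ and $X=\min\{\log\kappa,\lambda^\ell\}$. Since $\Gamma\ge1$, we may assume $X>2\epsilon_0^2$, and then $\ell\ge1$. Put $N_0=2A$ and $N=\lfloor X\rfloor-1$. We have
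\[
N_0<X/2\le N\le\lambda^\ell N_0\qquad\text{and}\qquad1+e^N\le e^X\le\kappa .
\]
Take $F$ and $x(\cdot)$ from Proposition~\ref{amplify}. Because $\|\nabla F(x(-T))\|\le\sqrt{2A}+1\le\epsilon_0$, setting $x(t)=x(-T)$ for $t<-T$ gives a bounded $\epsilon_0$-solution on $(-\infty,0]$. Hence $\Gamma(d,\kappa)^2\ge N/\epsilon_0^2\ge X/(2\epsilon_0^2)$.
\end{proof}

\begin{remark}
By Theorem~\ref{thexp}, a dimension of order $\log\log\kappa$ is both necessary and sufficient for $\Gamma(d,\kappa)$ to reach its full order $\sqrt{\log\kappa}$.
\end{remark}

\section{Applications: the error threshold and the effect of small errors}\label{appl}

\subsection{The error threshold}

Let $U\ne\R^d$ be any neighborhood of the minimum set, and put $\sigma(U)=\inf_{x\notin U}\|\nabla F(x)\|$. When $U$ is the $\delta$-neighborhood, the following locates the largest admissible threshold $\epsilon(\delta)$ of \cite{RB} between $\sigma(U)/\Gamma(d,\kappa)$ and $\sigma(U)$.

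\begin{corollary}
Let $F$ have condition number at most $\kappa$, and assume $(A2)$--$(A4)$.
\begin{itemize}
\item[(i)] If $\epsilon<\sigma(U)/\Gamma(d,\kappa)$, then almost surely $x_n\in U$ for all large $n$.
\item[(ii)] If $\epsilon>\sigma(U)$, some admissible constant error makes $\{x_n\}$ converge almost surely to a point outside $U$.
\end{itemize}
Part (i) holds for every $F$ satisfying $(A1)$ if $\Gamma(d,\kappa)$ is replaced by $2^{5d+7}$.
\end{corollary}

\begin{proof}
In both versions of (i) we have $\limsup\|\nabla F(x_n)\|<\sigma(U)$ almost surely. For (ii), choose $y\notin U$ with $\|\nabla F(y)\|<\epsilon$ and let $e_n\equiv\nabla F(y)$. Then (\ref{sgd}) is the error-free recursion for $F-\ip{\nabla F(y)}\cdot$, whose unique minimizer is $y$. Theorem~\ref{thk}, applied to this function with arbitrarily small error bounds, shows that $x_n\to y$.
\end{proof}

\subsection{Monotonicity of the gradient norm under small errors}

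Along an exact gradient flow of a convex function, $\|\nabla F\|$ never increases \cite{Brezis}. One may ask whether this remains nearly true, uniformly in $F$, when the errors are small. Let $\beta_d(\epsilon)$ be the supremum of $\|\nabla F(x(0))\|$ over all convex, continuously differentiable $F$ on $\R^d$, all $T>0$, and all $\epsilon$-solutions on $[-T,0]$ with $\|\nabla F(x(-T))\|\le1$. It is nondecreasing in $\epsilon$ and in $d$, and linear functions show that it is at least $1$. Put $\beta_d=\lim_{\epsilon\downarrow0}\beta_d(\epsilon)$.

\begin{theorem}\label{ththree}
We have $\beta_d=1$ if and only if $d\le3$. For every $d$,
\[
\lambda^{\lfloor(d-1)/3\rfloor/2}\le\beta_d\le2^{5d+7}.
\]
\end{theorem}

\begin{proof}
By (\ref{Wid}), every solution in the definition of $\beta_d(\epsilon)$ has $W(T)\le1$. The upper bound is therefore Proposition~\ref{propd} with $\rho=1$.

Let $d\ge4$ and $\ell=\lfloor(d-1)/3\rfloor$. Apply Proposition~\ref{amplify} with $N_0$ large and $N=\lfloor\lambda^\ell N_0\rfloor$, and put $a=\sqrt{N_0}+1$. The curve $t\mapsto x(t/a)$ is an $(\epsilon_0/a)$-solution for $F/a$. Hence $\beta_d(\epsilon_0/a)\ge\sqrt N/a$. Letting $N_0\to\infty$ gives $\beta_d\ge\lambda^{\ell/2}>1$.

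It remains to prove that $\beta_3=1$. Suppose $\beta_3>G>1$, and fix a compact interval $I\subset(1,G^2)$ of positive length. For each large $m$ there are a convex function and a $(1/m)$-solution with $W(T)\le1$ and $\|g(0)\|\ge G$. Lemma~\ref{ladder} then provides a map $c\mapsto p^m_c$ from $I$ to $\overline B_{G+1}(0)$. By Tychonoff's theorem, these maps have a cluster point $c\mapsto p_c$ in the topology of pointwise convergence. Each of (\ref{lad1}) and (\ref{lad2}) involves at most two levels, so we may pass to the limit:
\[
\|p_c\|^2=c,\qquad\ip{p_c}{p_{c'}}\le c\quad\text{for }c<c'\text{ in }I .
\]
The unit vectors $\theta_c=p_c/\sqrt c$ therefore satisfy
\[
\|\theta_c-\theta_{c'}\|^2\ge2-2\sqrt{c/c'}\ge1-c/c'\ge(c'-c)/G^2 .
\]
Cover the unit sphere of $\R^3$ by the six caps $\{\pm x_i\ge1/\sqrt3\}$. On each cap, deleting the $i$th coordinate is a bi-Lipschitz map $\pi$ into $\R^2$. For the $\theta_c$ in that cap, the rule $\phi(\pi\theta_c)=c$ defines a function satisfying the hypothesis of $(R2)$. So the corresponding levels $c$ form a null set. Six null sets cannot cover $I$, and this contradiction completes the proof.
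\end{proof}

\section{Final discussion on the role of convexity}\label{disc}

The stability theory of \cite{RB} requires neither a gradient nor convexity. Two planar examples show that our bounds require both. In each, the drift is Lipschitz and positively homogeneous, with the origin globally asymptotically stable, so the Borkar--Meyn conditions hold.

First let $h(x)=-(\mu I+J)x$, where $J$ is the rotation through a right angle. Then $-h$ is strongly monotone but is not a gradient. If $\|y\|=\epsilon/\mu$, the circle $x(t)=e^{-Jt}y$ solves $\dot x\in h(x)+\overline B_\epsilon(0)$. Along it, $\|h\|=\epsilon L/\mu$, where $L=\sqrt{1+\mu^2}$ is the Lipschitz constant. The loss is the full condition number.

Next, in polar coordinates $(\rho,\vartheta)$, let $F=\frac12\rho^2(2+\cos k\vartheta)$ for a large integer $k$. This function satisfies the first inequality of (\ref{pl}) with $\mu=1$, and its gradient has Lipschitz constant $L=O(k^2)$. The point $(\epsilon/4,0)$ is a constant $\epsilon$-solution. From there, use the input with radial part $\rho(2+\cos k\vartheta)$ and angular part $\epsilon/4$. It keeps $\rho=\epsilon/4$, has norm at most $\epsilon$, and brings $k\vartheta$ to $\pi/2$ in finite time. At that point $\|\nabla F\|\ge k\epsilon/8$. So a loss of order $\sqrt{L/\mu}$ occurs already in the plane once convexity is dropped.

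Our lower bounds use errors that vary with time, as the inclusion (\ref{di}) allows. A particular estimator may have additional structure and do better.

\section{Conclusions}

For convex objectives, gradient errors of size $\epsilon$ leave a gradient of order $\epsilon$ at every limit point of stochastic gradient descent. The best constant valid in all dimensions is $\sqrt{\frac12\log\kappa+O(1)}$. The best constant valid for all functions on $\R^d$ is finite and grows exponentially with $d$. Uniformly over convex functions, small errors nearly preserve the monotonicity of the gradient norm only up to dimension three.

The bases of the two exponentials in Theorem~\ref{thexp} do not match, and the true growth rate is left open. It would also be useful to have the analogue of Theorem~\ref{thk} for constant step sizes and for methods with momentum.

\end{document}
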